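\documentclass[onecolumn,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Mean and variance of transmitted power in time-reversal invariant\\ ergodic structures from flux conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rozhkov, Fyodorov and Weaver used supersymmetry and computer algebra to write the first two moments of the power transmitted through a lossy ergodic structure as three-fold integrals. We prove their formulas by linear algebra and integration by parts. The setting is theirs: the large-$N$ limit of the Gaussian orthogonal ensemble at a bulk energy, a fixed number of loss channels of arbitrary strengths, positive uniform damping on the scale of the level spacing, and a source and receiver outside the loss channels. In the circular ensemble both moments are derivatives of one function, which flux conservation determines up to a constant. A single divergence identity shows that this function is a three-fold integral. To return to the Gaussian ensemble we use the classical theorem that the two ensembles have the same local level statistics.
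\end{abstract}

\maketitle

\section{Introduction}

The power that a wave carries between two points of a reverberant body varies erratically with frequency. When the ray dynamics is chaotic, random matrix theory describes these fluctuations. Their relative variance has been measured in ultrasonic experiments \cite{Lobkis}. If the losses are localized, the modes of the damped body differ from those of the lossless one, and the variance becomes hard to compute.

In the standard model the wave operator is a matrix $H$ from the Gaussian orthogonal ensemble (GOE). The power is $T=|G_{ij}|^2$, where $G=(E+\ii\varepsilon-H+\ii\Gamma)^{-1}$ includes a uniform loss $\varepsilon>0$ and a finite-rank loss $\Gamma$. Rozhkov, Fyodorov and Weaver \cite{RFW} found the large-$N$ averages $\overline T$ and $\overline{T^2}$ as three-fold integrals. They reduce the problem to the supersymmetric $\sigma$-model \cite{Efetov,VWZ} by a Hubbard--Stratonovich transformation and a saddle-point approximation. They then parametrize the saddle manifold by eight commuting and eight anticommuting variables and expand the integrand by computer.

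The $\sigma$-model also gives the related fourth moments of the scattering matrix \cite{DB} and the distributions of its off-diagonal entries \cite{Kumar}; see Ref.~\cite{review} for a recent survey. We know of no other derivation of the three-fold integrals for arbitrary couplings. A second line of work starts from the circular orthogonal ensemble (COE) and the Poisson kernel \cite{MPS}. Brouwer \cite{Brouwer} showed that this description is exact for a Lorentzian ensemble of Hamiltonians, whose local level correlations agree with those of the GOE. It expresses the moments as integrals over unitary matrices, of a dimension that grows with the number of channels.

The purpose of this paper is to give a short and complete proof of the formulas of Ref.~\cite{RFW}, stated as the theorem in Sec.~\ref{sec:limit}. The idea is that both moments are derivatives of the mean square of a log-determinant. In the COE this function depends only on the coupling strengths, and flux conservation becomes a system of differential equations for it. The system has one solution up to a constant. It is therefore enough to check that the three-fold integral conserves flux, and this takes one integration by parts.

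Several of the tools are borrowed. The passage to the Lorentzian ensemble is Brouwer's. The differential operators turn out to be those of Muirhead's equations for hypergeometric functions of a matrix argument \cite{Muirhead}. Such functions are known to arise from averages of powers of determinants \cite{FK} and in cavities with non-ideal leads \cite{JVK}. Kaneko \cite{Kaneko} identified Selberg-type integrals by showing that they solve equations of this kind. Closest to our integration by parts is the work of Forrester and Zuk \cite{FZ}. They recognized the three-fold weight as one of Dotsenko--Fateev type and used Aomoto's method to evaluate the mean cross section at perfect coupling, recovering the value required by unitarity. Here unitarity is used to derive the integral, at all couplings. What we need from these works is proved below.

Section~\ref{sec:calc} contains the calculation. Section~\ref{sec:equiv} justifies the change of ensemble, with the help of an estimate proved in the Appendix. Apart from textbook facts, the only result quoted without proof is that the local level statistics of the closed GOE and COE have the same limit. Section~\ref{sec:concl} is a summary.

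\section{Calculation of mean and mean squared power}\label{sec:calc}

\subsection{The system}\label{sec:system}

Let $H$ be a real symmetric $N\times N$ matrix with weight $\exp\{-N\Tr H^2/4v^2\}$, and let $\Gamma=\diag(\gamma_1,\dots,\gamma_M,0,\dots,0)$. We study
\begin{equation}
T=|G_{ij}|^2,\qquad G=(E+\ii\varepsilon-H+\ii\Gamma)^{-1},\qquad i\ne j,\quad i,j>M .
\end{equation}
As $N\to\infty$ we hold fixed the energy $|E|<2v$, the number $M\ge0$, the strengths $\gamma_c>0$, and
\begin{equation}
\epsilon=2\pi\nu N\varepsilon>0,\qquad\text{where}\quad \nu=\frac{\sqrt{4v^2-E^2}}{2\pi v^2}.
\end{equation}
By rescaling and relabeling we may take $v=1$, $i=M+1$ and $j=M+2$ in the proof. A bar denotes the ensemble average and a star denotes complex conjugation. Constants $C$ may change from line to line.

\subsection{Passing to the circular ensemble}

Put $\zeta=E/2+\ii\pi\nu$, so that $|\zeta|=1$ and $\zeta+\zeta^*=E$. Let $U$ be an $N\times N$ COE matrix, that is, a symmetric unitary matrix whose law is invariant under $U\to W^TUW$ for every unitary $W$. The Lorentzian ensemble consists of the real symmetric matrices $H$ defined by
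\begin{equation}\label{cayley}
U^{-1}=(H-\zeta)(H-\zeta^*)^{-1}.
\end{equation}
We show in Sec.~\ref{sec:equiv} that $\overline T$ and $\overline{T^2}$ have the same limits in this ensemble as in the GOE. Until then $H$ is Lorentzian.

Apply the same map to $B=E+\ii\varepsilon+\ii\Gamma=\diag(b_k)$, and define
\begin{equation}
R=(B-\zeta)(B-\zeta^*)^{-1}=\diag(r_k),\qquad \rho_k=|r_k|^2,\qquad X=(U^{-1}-R)^{-1}.
\end{equation}
Then $U^{-1}-R=(\zeta^*-\zeta)(H-\zeta^*)^{-1}(B-H)(B-\zeta^*)^{-1}$, and inversion gives
\[
(\zeta^*-\zeta)X=(B-\zeta^*)G(B-\zeta^*)-(B-\zeta^*).
\]
Since $1-\rho_k=4\pi\nu\im b_k/|b_k-\zeta^*|^2>0$, we obtain
\begin{equation}\label{TX}
4\varepsilon^2T=(1-\rho_i)(1-\rho_j)|X_{ij}|^2,\qquad
g_k\equiv\frac{1+\rho_k}{1-\rho_k}=\frac{1+(\im b_k)^2}{2\pi\nu\im b_k}.
\end{equation}

\subsection{Flux conservation as a differential equation}

In this subsection and the next, $N$ is fixed, the $\rho_k\in[0,1)$ are free variables, and site indices are arbitrary. For a complex symmetric matrix $R$ with $\|R\|<1$ let
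\begin{equation}
L=\ln\det(1-RU)=-\sum_{n\ge1}\frac1n\Tr(RU)^n,\qquad V=\overline{|L|^2}.
\end{equation}
Every such $R$ can be written as $W\diag(\sqrt{\rho_k})W^T$ with $W$ unitary (Takagi factorization). Hence $V$ is a symmetric function of the eigenvalues $\rho_k$ of $RR^\dagger$. For diagonal $R$, the function $L$ is a power series in the $r_k$ and $V$ does not depend on their phases. Thus $V$ is a power series in the $\rho_k$, convergent for $|\rho_k|<1$.

Write $\partial_j=\partial/\partial\rho_j$ and
\[
D_{jj}=\partial_j\,\rho_j\,\partial_j,\qquad D_{jk}=\frac{\rho_j\partial_j-\rho_k\partial_k}{2(\rho_j-\rho_k)}\quad(j\ne k).
\]
On symmetric functions $D_{jk}$ extends continuously to $\rho_j=\rho_k$. We claim that, for diagonal $R$,
\begin{equation}\label{derivs}
\overline{|X_{jk}|^2}=D_{jk}V\quad(\text{all }j,k),\qquad\quad
\overline{|X_{ij}|^4}=D_{ii}D_{jj}V\quad(i\ne j).
\end{equation}
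Indeed, $L$ is holomorphic in $R$, with $dL=-\Tr(X\,dR)$ and $dX=X\,dR\,X$. So $\partial L/\partial r_j=-X_{jj}$ and $\partial^2L/\partial r_i\partial r_j=-X_{ij}^2$. As $D_{jj}=\partial^2/\partial r_j\partial r_j^*$, this proves the second formula and the case $k=j$ of the first.

For $k\neq j$ and $\rho_j\ne\rho_k$, give the entries $R_{jk}=R_{kj}$ a small value $\tau$. At $\tau=0$ we have $\partial_\tau\partial_{\tau^*}V=4\overline{|X_{jk}|^2}$. Only two eigenvalues of $RR^\dagger$ move. Their sum is $\rho_j+\rho_k+2|\tau|^2$, and their product $|r_jr_k-\tau^2|^2$ has no term in $\tau$, $\tau^*$ or $|\tau|^2$. Therefore $\partial_\tau\partial_{\tau^*}V$ is twice the derivative of $V$ with respect to the sum at fixed product. That derivative is $2D_{jk}V$, which proves Eq.~\eqref{derivs}.

Now compare the norms of the $j$th columns in the identity $U^{-1}X=1+RX$. Because $U$ is unitary,
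\[
\sum_k(1-\rho_k)|X_{kj}|^2=1+2\operatorname{Re}(r_jX_{jj}).
\]
This is flux conservation. The invariance $U\to e^{\ii\theta}U$ shows that $X=U+URU+\cdots$ has mean zero. Averaging gives
\begin{equation}\label{flux}
\sum_{k=1}^N(1-\rho_k)D_{jk}V=1,\qquad j=1,\dots,N.
\end{equation}

\emph{Two symmetric power series that solve Eq.~\eqref{flux} differ by a constant.} Suppose not, and let $P$ be the nonzero homogeneous part of their difference of lowest degree $d\ge1$. Each $D_{jk}$ lowers the degree by one, so $\sum_kD_{1k}P=0$. Let $\rho_1^nP_0(\rho_2,\dots,\rho_N)$ be the leading term of $P$ as a polynomial in $\rho_1$. By symmetry $n\ge1$ and $d\le Nn$. The coefficient of $\rho_1^{n-1}$ in $\sum_kD_{1k}P$ is
\[
\Big[n^2+\frac12\sum_{k\ge2}(n-\rho_k\partial_k)\Big]P_0=\Big[n^2+\frac{Nn-d}2\Big]P_0\ne0,
\]
a contradiction.

\subsection{Solving the flux equation}

The three-fold integral of Ref.~\cite{RFW} is
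\begin{equation}\label{measure}
\langle F\rangle=\int_1^\infty\! d\lambda_1\int_1^\infty\! d\lambda_2\int_{-1}^1\! d\lambda\;
\frac{(1-\lambda^2)\,F}{(\lambda_1^2+\lambda_2^2+\lambda^2-2\lambda\lambda_1\lambda_2-1)^2}.
\end{equation}
Put $\lambda_{1,2}=\cosh\theta_{1,2}$, $y_{1,2}=\cosh(\theta_1\pm\theta_2)$ and $y_0=\lambda$. Then $y_1+y_2=2\lambda_1\lambda_2$ and $y_1y_2=\lambda_1^2+\lambda_2^2-1$. The region $\Omega=\{-1<y_0<1<y_2<y_1\}$ is covered twice, and $4\,d\lambda_1d\lambda_2=(y_1-y_2)[(y_1^2-1)(y_2^2-1)]^{-1/2}dy_1dy_2$. Thus $\langle F(y)\rangle=\int_\Omega Fw\,d^3y$, where
\begin{equation}\label{weight}
w=\frac12\prod_a|y_a^2-1|^{-q_a}\prod_{a<b}|y_a-y_b|^{4q_aq_b},\qquad q_0=-1,\quad q_1=q_2=\tfrac12 .
\end{equation}
The calculation rests on two properties of these exponents:
\begin{equation}\label{charges}
\sum_aq_a=0,\qquad 1-2q_a^2=q_a .
\end{equation}
Define
\begin{equation}
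t=\sum_aq_ay_a=\lambda_1\lambda_2-\lambda,\qquad p(g)=\prod_a(g+y_a)^{-q_a},\qquad \Pi_N=\prod_{k=1}^Np(g_k).
\end{equation}
We shall prove that
\begin{equation}\label{master}
V=2\langle\Pi_N-1\rangle+\text{const}.
\end{equation}

\emph{Convergence.} The substitution $y_0=1-\delta$, $y_{1,2}=1+\delta u_{1,2}$ gives
\begin{equation}\label{corner}
w\,dy_1dy_2=\frac{2-\delta}{\sqrt{(2+\delta u_1)(2+\delta u_2)}}\;\frac{\omega\,du_1du_2}{2\delta},\qquad
\omega=\frac{u_1-u_2}{\sqrt{u_1u_2}\,(1+u_1)^2(1+u_2)^2}.
\end{equation}
The first fraction is at most one, and $t\le\delta(1+u_1)$. Hence $\langle\min(1,t)\rangle\le\langle t^{1/4}\rangle<\infty$. In the variables $\alpha=\sqrt{u_1u_2}$ and $\beta=u_1+u_2$ we also find
\begin{equation}\label{two}
\int_{u_1>u_2>0}\omega\,du_1du_2=\int_0^\infty\! d\alpha\int_{2\alpha}^\infty\frac{2\,d\beta}{(1+\beta+\alpha^2)^2}=\int_0^\infty\frac{2\,d\alpha}{(1+\alpha)^2}=2 .
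\end{equation}

In terms of $\rho$ we have $p=\prod_a[1+\frac12(1-\rho)(y_a-1)]^{-q_a}$. For complex $|\rho|<1$ the bracket with $a=0$ is a convex combination of $1$ and $\rho$, and the other two brackets have real part at least one. So the $a$th factor has modulus at most one and differs from one by at most $q_a(y_a-1)$. It follows that $|\Pi_N-1|\le\min(2,Nt)$. Thus $\langle\Pi_N-1\rangle$ is symmetric and holomorphic for $|\rho_k|<1$, and may be differentiated under the integral. It remains to verify Eq.~\eqref{flux}, and by continuity we may assume that all $g_k>1$.

\emph{Derivatives.} Let
\begin{equation}\label{phi}
s(g)=-\frac{p'}{p}=\sum_a\frac{q_a}{g+y_a},\qquad
\phi(g)=-(g^2-1)s(g)=t-\sum_a\frac{q_a(y_a^2-1)}{g+y_a},
\end{equation}
\begin{equation}\label{PhiPsi}
\Phi(g,g')=\frac{\phi(g)-\phi(g')}{g-g'}=\sum_a\frac{q_a(y_a^2-1)}{(g+y_a)(g'+y_a)},\qquad
\Psi(g)=\Phi(g,g)+(g^2-1)s(g)^2 .
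\end{equation}
We have $1-\rho=2/(g+1)$, $2\rho\,\partial_\rho=(g^2-1)\partial_g$ and $2(\rho_j-\rho_k)=(1-\rho_j)(1-\rho_k)(g_j-g_k)$. Therefore
\begin{equation}\label{DPi}
(1-\rho_j)^2D_{jj}\Pi_N=\Psi(g_j)\Pi_N,\qquad
(1-\rho_j)(1-\rho_k)D_{jk}\Pi_N=\tfrac12\Phi(g_j,g_k)\Pi_N\quad(k\ne j).
\end{equation}
So $2\langle\Pi_N-1\rangle$ solves Eq.~\eqref{flux} if and only if
\begin{equation}\label{sumrule}
\Big\langle\Big[2\Psi(g_j)+\sum_{k\ne j}\Phi(g_j,g_k)\Big]\Pi_N\Big\rangle=\frac2{g_j+1}.
\end{equation}

\emph{The integrand is a divergence.} Write $g=g_j$ and
\[
h_a=\frac1{g+y_a},\qquad f_a=(y_a^2-1)h_a=y_a-g+(g^2-1)h_a .
\]
Then $(f_a-f_b)/(y_a-y_b)=1-(g^2-1)h_ah_b$, and $\partial f_a/\partial y_a$ is the same expression with $b=a$. Equations \eqref{weight} and \eqref{charges} give
\begin{align*}
\frac1w\sum_a\frac{\partial(f_aw)}{\partial y_a}
&=\sum_a\big[1-(g^2-1)h_a^2\big]-2\sum_aq_ay_ah_a+2\sum_{a\ne b}q_aq_b\big[1-(g^2-1)h_ah_b\big]\\
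&=\sum_a(1-2q_a^2)\big[1-(g^2-1)h_a^2\big]+2gs-2(g^2-1)s^2\\
&=(g^2-1)s'+2gs-2(g^2-1)s^2\;=\;-\Phi(g,g)-2(g^2-1)s^2 .
\end{align*}
Also $\sum_af_a\,\partial\ln\Pi_N/\partial y_a=-\sum_{k=1}^N\Phi(g,g_k)$. Adding the two, we get
\begin{equation}\label{div}
\Big[2\Psi(g_j)+\sum_{k\ne j}\Phi(g_j,g_k)\Big]\Pi_Nw=-\sum_a\frac{\partial}{\partial y_a}\big(f_a\Pi_Nw\big).
\end{equation}

Integrate this over the part of $\Omega$ where $y_0<1-\delta$. There each term on the right is bounded by a constant multiple of the integrable function $y_1^{-1}y_2^{-2}[(y_1^2-1)(y_2^2-1)]^{-1/2}$. We may therefore integrate the $a$th term over $y_a$ first. The boundary terms vanish at $y_0=-1$, at $y_2=1$, at $y_1=y_2$ and as $y_1\to\infty$. What is left is
\[
\frac{\delta(2-\delta)}{g+1-\delta}\int_{y_1>y_2>1}\Pi_Nw\,\Big|_{y_0=1-\delta}\,dy_1dy_2 .
\]
Now let $\delta\to0$. We have $0<\Pi_N\le1$, and $\Pi_N\to1$ at fixed $u_1,u_2$. By Eqs.~\eqref{corner} and \eqref{two} the limit is $2/(g+1)$. This proves Eq.~\eqref{sumrule}, and Eq.~\eqref{master} follows by uniqueness.

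\subsection{Taking the limit of large $N$}\label{sec:limit}

Return to the system of Sec.~\ref{sec:system}. All sites $k>M$ have the same value $g_k=g=(1+\varepsilon^2)N/\epsilon$. Equations \eqref{TX}, \eqref{derivs}, \eqref{master} and \eqref{DPi} give, exactly at finite $N$ in the Lorentzian ensemble,
\begin{equation}\label{finite}
4\varepsilon^2\,\overline T=\big\langle\Phi(g,g)\,\Pi_N\big\rangle,\qquad
(4\varepsilon^2)^2\,\overline{T^2}=2\big\langle\Psi(g)^2\,\Pi_N\big\rangle .
\end{equation}
Put $F_1=\sum_aq_a(y_a^2-1)$. As $N\to\infty$ at fixed $y$,
\[
4\varepsilon^2g^2\to(\pi\nu)^{-2},\qquad g^2\Phi(g,g)\to F_1,\qquad g^2\Psi(g)\to F_1+t^2,\qquad p(g)^{N-M}\to e^{-\epsilon t}.
\]

These limits may be taken under the integral. Each $q_a(y_a-1)$ is nonnegative and $s\le0$, so $F_1\le2y_1t$ and $0\le\phi\le t\le2y_1$. For $g\ge2$, both $g^2\Phi(g,g)$ and $g^2\Psi(g)$ therefore lie between $0$ and $Cy_1t$. For large $N$, Bernoulli's inequality gives
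\[
\Pi_N\le\Big(1+\frac{y_1-1}{g+1}\Big)^{-(N-M)/2}\le Cy_1^{-4}.
\]
So both rescaled integrands are at most $Ct/y_1\le2C\min(1,t)$, uniformly in $N$, and this bound is integrable.

We now rewrite $F_1$ and $F_2=2(F_1+t^2)^2$ in the variables $\lambda$ and restore $v$. Together with Sec.~\ref{sec:equiv}, this gives the main result of Ref.~\cite{RFW}, including its extension to unequal dampers.

\medskip\noindent\textbf{Theorem.} \emph{For the GOE system of Sec.~\ref{sec:system}, with $|E|<2v$, $M\ge0$, $\gamma_1,\dots,\gamma_M>0$ and $\epsilon>0$ fixed,}
\begin{equation}\label{result}
\lim_{N\to\infty}\frac{\overline T}{(\pi\nu)^2}=\big\langle F_1\,e^{-\epsilon(\lambda_1\lambda_2-\lambda)}\,\Pi\big\rangle,\qquad
\lim_{N\to\infty}\frac{\overline{T^2}}{(\pi\nu)^4}=\big\langle F_2\,e^{-\epsilon(\lambda_1\lambda_2-\lambda)}\,\Pi\big\rangle .
\end{equation}
\emph{Here $\langle\,\cdot\,\rangle$ is the integral \eqref{measure}, and}
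\begin{align*}
F_1&=1-\lambda^2+(\lambda_1^2-1)\lambda_2^2+(\lambda_2^2-1)\lambda_1^2,\\
F_2&=2\big(1-\lambda_1^2-\lambda_2^2-2\lambda\lambda_1\lambda_2+3\lambda_1^2\lambda_2^2\big)^2,\\
\Pi&=\prod_{c=1}^M\frac{g_c+\lambda}{\sqrt{g_c^2+2g_c\lambda_1\lambda_2+\lambda_1^2+\lambda_2^2-1}},\qquad
g_c=\frac{v^2+\gamma_c^2}{2\pi\nu v^2\gamma_c}.
\end{align*}

\subsection{Special cases}

For purely uniform damping, $M=0$, multiply Eq.~\eqref{sumrule} by $g^2/N$ and let $N\to\infty$. This gives $\langle F_1e^{-\epsilon t}\rangle=2/\epsilon$, the value that Ref.~\cite{RFW} obtains by direct integration.

If $\varepsilon$ serves only as a regularization, one lets $\epsilon\downarrow0$ after $N\to\infty$. The integrands in Eq.~\eqref{result} are nonnegative. By monotone convergence the limits are the same integrals with $\epsilon=0$, whether finite or infinite.

\section{Equivalence of the Gaussian and Lorentzian ensembles}\label{sec:equiv}

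We show that $T$ has the same limiting distribution in the two ensembles and that $\overline{T^4}$ stays bounded in both. Then $T$ and $T^2$ are uniformly integrable, so their means have the same limits, as required.

\subsection{The closed system}

Let $E_\alpha$ be the eigenvalues of $H$, and put $x_\alpha=N(E_\alpha-E)$. For $\eta>0$ define
\begin{equation}\label{m}
m(\eta)=\sum_\alpha\frac1{\ii\eta-x_\alpha},\qquad\text{so that}\qquad
\sum_\alpha\frac1{\eta^2+x_\alpha^2}=-\frac{\im m(\eta)}\eta .
\end{equation}
We use two facts. The first is the classical theorem on level statistics \cite{Mehta}; for the form used here see Ref.~\cite{sine}. For $|E|<2$, the rescaled GOE levels $\{2\pi\nu x_\alpha\}$ converge in distribution, in the vague topology, to a stationary point process, called $\mathrm{Sine}_1$. The COE eigenphases, measured from any fixed angle and multiplied by $N$, converge to the same process. Under the map \eqref{cayley} the eigenphase has derivative $2\pi\nu/|E_\alpha-\zeta|^2$ with respect to $E_\alpha$, which equals $2\pi\nu$ at $E_\alpha=E$. Hence $\{x_\alpha\}$ has the same limit in both ensembles.

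The second fact controls the distant levels and is proved in the Appendix. In both ensembles, for every $\eta>0$,
\begin{equation}\label{local}
\limsup_{N\to\infty}\ \overline{|m(\eta)-\zeta^*|^2+|m(\eta)-\zeta^*|^4}\le C(\eta^{-2}+\eta^{-4}),
\end{equation}
where $C$ depends only on $E$. Below, $\eta_0=N\varepsilon=\epsilon/2\pi\nu$ is fixed.

\subsection{Convergence in distribution}

Let $K$ be the upper left block of size $M+2$ of $G_0=(E+\ii\varepsilon-H)^{-1}$. Since $G=G_0-\ii G_0\Gamma G$, the corresponding block of $G$ is $(1+\ii K\Gamma)^{-1}K$. This is a continuous function on the closed set of symmetric $K$ with $\im K\le0$, because there $1+\ii\Gamma^{1/2}K\Gamma^{1/2}$ has Hermitian part at least one. So it suffices to show that $K$ has the same limiting distribution in both ensembles.

Both ensembles are orthogonally invariant, so the eigenvectors may be taken Haar distributed and independent of the levels. We generate their first $M+2$ components by orthonormalizing a Gaussian matrix. With independent standard Gaussian vectors $\xi_1,\dots,\xi_N\in\mathbb R^{M+2}$, the matrix $K$ is then distributed as $A^{-1/2}\widetilde KA^{-1/2}$, where
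\[
A=\frac1N\sum_\alpha\xi_\alpha\xi_\alpha^T,\qquad \widetilde K=\sum_\alpha\frac{\xi_\alpha\xi_\alpha^T}{\ii\eta_0-x_\alpha}.
\]
By the law of large numbers $A\to1$. To treat $\widetilde K$ we compare with a point further from the real axis, as Aizenman and Warzel do for scalar resolvents \cite{AW}. For $\ell\ge\max(1,\eta_0)$ let
\[
K_\ell=\zeta^*+\sum_{|x_\alpha|\le\ell^2}\Big[\frac{\xi_\alpha\xi_\alpha^T}{\ii\eta_0-x_\alpha}-\frac1{\ii\ell-x_\alpha}\Big].
\]
This involves only a bounded window, and the limit process almost surely has no point at its ends. So $K_\ell$ has the same limiting distribution in both ensembles. The remainder is
\[
\widetilde K-K_\ell=\big[m(\ell)-\zeta^*\big]+\sum_{|x_\alpha|>\ell^2}\frac{\xi_\alpha\xi_\alpha^T-1}{\ii\eta_0-x_\alpha}
+\sum_{|x_\alpha|>\ell^2}\Big[\frac1{\ii\eta_0-x_\alpha}-\frac1{\ii\ell-x_\alpha}\Big].
\]
Let $\Sigma=\sum_{|x_\alpha|>\ell^2}x_\alpha^{-2}$. By Eq.~\eqref{m}, $\Sigma\le2|m(\ell^2)|/\ell^2$. Given the levels, the middle term is a sum of independent centered matrices and has mean square norm at most $C\Sigma$. The last term is at most $\ell\Sigma$ in modulus. Equation \eqref{local} now gives
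\[
\limsup_{N\to\infty}\overline{\|\widetilde K-K_\ell\|}\le C/\ell .
\]
Thus, for large $N$, the distribution of $\widetilde K$ is within $C/\ell$, in the bounded-Lipschitz metric, of a distribution that depends neither on $N$ nor on the ensemble. This metric is complete and $\ell$ is arbitrary. Hence $\widetilde K$ converges in distribution to a common limit, and so do $K$ and $T$.

\subsection{Bound on the moments}

Rotations of the last $N-M$ coordinates preserve $\Gamma$ and the law of $H$. Hence $G_{ij}$ is distributed as $u^TGu'$, where $u,u'$ is a uniformly random orthonormal pair in $\mathbb R^{N-M}$, independent of $G$. A uniform unit vector $u\in\mathbb R^d$ satisfies $\overline{|a^Tu|^8}\le C\|a\|^8/d^4$ for every $a\in\mathbb C^d$. Apply this first to $u$ given $u'$. Then apply it to $u'$ and each row of $G$, and add the rows by Minkowski's inequality. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, the result is
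\[
\overline{T^4}\le CN^{-4}\,\overline{\|Gu'\|^8}\le CN^{-8}\,\overline{\|G\|_2^8}.
\]
The matrix $G-G_0$ has rank at most $M$ and norm at most $2/\varepsilon$. With Eq.~\eqref{m} this gives
\[
\|G\|_2^2\le2\|G_0\|_2^2+\frac{8M}{\varepsilon^2}\le N^2\Big(\frac{2|m(\eta_0)|}{\eta_0}+\frac{8M}{\eta_0^2}\Big).
\]
By Eq.~\eqref{local}, $\overline{T^4}$ is bounded as $N\to\infty$. The proof of the theorem is complete.

\section{Conclusions}\label{sec:concl}

We have proved the formulas of Ref.~\cite{RFW} for every bulk energy, every fixed set of dampers and every $\epsilon>0$. The three-fold integral is forced by unitary invariance and flux conservation, and the one substantial computation is the divergence identity \eqref{div}. No anticommuting variables, saddle manifolds or symbolic computation are involved.

The second moment needs no separate calculation. It comes from applying the same one-variable operator to Eq.~\eqref{master} at the source and at the receiver. This explains why the polynomial $F_2$, first found by computer, is twice a perfect square.

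\appendix
\section{Estimate for the trace of the resolvent}

We prove Eq.~\eqref{local} by the usual loop-equation method; see Ref.~\cite{BMP} for much stronger results of this type. The joint density of the levels is $\varrho\propto\prod_{\alpha<\beta}|E_\alpha-E_\beta|\prod_\alpha\varrho_0(E_\alpha)$. For the GOE, $\varrho_0(x)=e^{-Nx^2/4}$, and we put $\sigma(x)=1$. For the Lorentzian ensemble we put $\sigma(x)=(x-\zeta)(x-\zeta^*)$. The map \eqref{cayley} applied to the COE density $\prod_{\alpha<\beta}|e^{\ii\theta_\alpha}-e^{\ii\theta_\beta}|$ then gives $\varrho_0=\sigma^{-(N+1)/2}$. In both cases $\sigma(E)=1$.

Fix $\eta>0$ and write $m=m(\eta)$,
\[
z=E+\frac{\ii\eta}N,\qquad f(x)=\frac{\sigma(x)}{z-x},\qquad Q=m^2-Em+1=(m-\zeta)(m-\zeta^*).
\]
All averages below are finite, since $|m|\le N/\eta$. Integration by parts gives
\begin{equation}\label{loop}
\overline{\Lambda Q^*}=-\frac2{N^2}\overline{\sum_\alpha f(E_\alpha)\frac{\partial Q^*}{\partial E_\alpha}},\qquad
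\Lambda=\frac2{N^2\varrho}\sum_\alpha\frac{\partial[f(E_\alpha)\varrho]}{\partial E_\alpha}.
\end{equation}
There are no boundary terms, because $f(E_\alpha)\varrho=O(1/|E_\alpha|)$.

The quotient $[f(x)-f(x')]/(x-x')$ equals $\sigma(z)/[(z-x)(z-x')]$ for the GOE, and the same expression minus one for the Lorentzian ensemble. With $m_2=\sum_\alpha(\ii\eta-x_\alpha)^{-2}$ we find, respectively,
\[
\Lambda=m^2+m_2-zm+1,\qquad
\Lambda=\sigma(z)(m^2+m_2)-\frac{N+1}N\big[(2z-E)m-1\big].
\]
Equation \eqref{m} gives $|m_2|\le|m|/\eta$. So in both cases, as $N\to\infty$,
\[
|\Lambda-Q|\le2|m|/\eta+o(1)(1+|m|)^2,
\]
where the $o(1)$ is deterministic. Next, $\sigma(E_\alpha)\le2(1+x_\alpha^2/N^2)$. For $N\ge\eta$, the quantity averaged on the right of Eq.~\eqref{loop}, with its prefactor, is therefore at most
\[
2|2m-E|\sum_\alpha\frac{\sigma(E_\alpha)}{|\ii\eta-x_\alpha|^3}
\le4|2m-E|\Big(\frac{|m|}{\eta^2}+\frac1{N\eta}\Big)\le\frac{C(1+|m|)^2}{\eta^2}.
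\]
Use $(1+|m|)^2\le C(1+|Q|)$ and the inequality $ab\le a^2/4+b^2$. Equation \eqref{loop} then yields
\begin{align*}
\overline{|Q|^2}&\le\frac2\eta\,\overline{|m||Q|}+\frac C{\eta^2}\big(1+\overline{|Q|}\big)+o(1)\big(1+\overline{|Q|^2}\big)\\
&\le\Big(\frac12+o(1)\Big)\overline{|Q|^2}+C(\eta^{-2}+\eta^{-4})+o(1).
\end{align*}
Hence $\limsup_N\overline{|Q|^2}\le C(\eta^{-2}+\eta^{-4})$. Finally, $\im m<0$ implies $|m-\zeta|\ge\max(\pi\nu,|m-\zeta^*|)$. So $|Q|$ is at least $\pi\nu|m-\zeta^*|$ and at least $|m-\zeta^*|^2$. This proves Eq.~\eqref{local}.

\end{document}
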